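# Minimum Separating Sets and the Number of Cases Needed to Refute a Belief Network

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data is needed to show that a directed acyclic graph (dag) is a wrong model for a discrete distribution? Acid and de Campos proposed measuring the cost of checking a dag by its minimum d-separating sets instead of its parent sets. We answer the question for every dag, allowing arbitrary distributions and arbitrary tests. Let $T$ be the largest total state space of a minimum trek separator between two families of the dag, neither contained in the other. For a fixed number of nodes and a fixed accuracy, the number of cases needed to refute the dag against the hardest fixed alternative is at least of order $\sqrt T$ and, up to a logarithmic factor, at most of order $T$. Both exponents are attained. The number $T$ is computed by maximum flows. It never exceeds the largest state space of a minimum d-separating set, and it can be exponentially smaller. The upper bound rests on a reduction of any network to one that uses few rows of its tables, and the lower bound on a network code.

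## 1 INTRODUCTION

The usual way of checking a belief network against a database is to test whether each node is independent of its predecessors given its parents. Such a test compares cases in which the parents take the same values, so its demand for data grows exponentially with the number of parents. In (Acid-Campos 1996) it was proposed to condition on minimum d-separating sets instead. That paper showed how to find these sets by a maximum flow, and suggested that their total state space is the relevant cost.

For linear models, suitably chosen small separators do suffice to check a dag (Pearl-Meshkat 1999, van der Zander et al. 2019). For general discrete distributions, however, statements about pairs of nodes do not imply the model, and tests of independence need not be the best use of the data. We therefore study the underlying problem directly: *given a dag $G$, and a distribution $P$ far from all those that $G$ represents, find how many cases drawn from $P$ are needed to reject $G$, by a test that seldom rejects when $G$ is correct.*

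The test may be designed with $P$ in mind, but it must be valid for every distribution that $G$ represents. A single test against all distant alternatives needs on the order of the square root of the whole joint state space, or more, even for a dag without arcs (Acharya et al. 2015). Fixing $P$ removes the cost of searching for the discrepancy and leaves the cost of establishing it. The hardness of testing one conditional independence is also stated in this way. No valid test has nontrivial power against any fixed alternative when the conditioning variable is continuous (Shah-Peters 2020), and little power is possible when its values seldom repeat (Kim et al. 2022).

We know of no corresponding determination of the sample size for a general dag. Minimax rates are known for one statement (Canonne et al. 2018). There are also tests for distributions promised to be sparse networks, with costs exponential in the number of parents (Canonne et al. 2017, Daskalakis-Pan 2017, Bhattacharyya et al. 2022).

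Our answer is again a minimum separation problem. The objects to be separated are *families* (a node together with its parents), and the criterion is the trek separation of (Sullivant et al. 2010). Let $T$ be the largest total state space of a minimum trek separator between two non-nested families, and let $D$ be the largest number of states of a node. We prove that, for the hardest alternative at distance at least $\varepsilon$, the number $m$ of cases needed satisfies

$$c_1\sqrt T\;\le\; m\;\le\; c_2\,T\ln D. \tag{1}$$

The positive constants depend only on $\varepsilon$ and the number $n$ of nodes, and neither exponent can be improved. The bounds are explicit, so they also apply to large networks. For binary variables and $T=2^\tau$ they give

$$2^{\tau/2}/10\;\le\; m\;\le\;(n/\varepsilon)^{O(\tau+1)},$$

whatever the sizes of the parent sets.

As an example, let $G_k$ have sinks $c_1,\dots,c_k$ and, for each pair $\{i,j\}$, a root $r_{ij}$ with children $c_i$ and $c_j$. Give every node $d$ states. Any list of d-separation statements that implies this model must somewhere condition on at least $k-1$ variables. Nevertheless $T=d$, so for each fixed $k$ and $\varepsilon$ the dag can be refuted with $O(d\ln d)$ cases.

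Section 2 fixes the notation. Section 3 reduces a network to one with small tables, and Section 4 derives the test from this reduction. Section 5 proves the lower bound and shows that both exponents occur. Section 6 compares $T$ with minimum d-separating sets, and Section 7 discusses what remains open.

## 2 PRELIMINARIES

Let $G$ be a dag with $n$ nodes, listed in a fixed order in which parents precede children. We assume that $G$ is not complete, since a complete dag represents every distribution. Node $a$ has $d_a\ge2$ states, and $D=\max_a d_a$. The *total state space* of a set $Z$ of nodes is $s(Z)=\prod_{a\in Z}d_a$. A *case* $x$ assigns a state to each node, and $x_Z$ is its restriction to $Z$. The *family* of $a$ is $fa(a)=pa(a)\cup\{a\}$. Two families are *non-nested* if neither contains the other.

The model $\mathcal M(G)$ consists of the distributions $Q(x)=\prod_a Q_a(x_a|x_{pa(a)})$. No positivity or faithfulness is assumed. Every such $Q$ can be generated by equations

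$$x_a=h_a(x_{pa(a)},\xi_a), \tag{2}$$

where the *noises* $\xi_a$ are independent and take finitely many values.

A distribution $P$ is *$\varepsilon$-far* if its total variation distance from every member of $\mathcal M(G)$ is at least $\varepsilon$. A test, possibly randomized, receives $m$ independent cases. It is *valid* if it rejects with probability at most $1/3$ under every $Q\in\mathcal M(G)$. We write $m(G,\varepsilon)$ for the least $m$ such that, for every $\varepsilon$-far $P$, some valid test rejects with probability at least $2/3$ under $P$. Throughout, $0<\varepsilon\le1/4$.

For sets of nodes $X$ and $C$, let $\mathrm{An}_C(X)$ be the set of nodes having a directed path into $X$ that contains no node of $C$, ends included. Paths of length zero are allowed. The set $\mathrm{An}_C(X)\cup C$ contains $X$ and the parents of every node of $\mathrm{An}_C(X)$. Hence, by eq. (2),

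$$x_X\ \text{ is a function of }\ x_C\ \text{ and }\ \xi_{\mathrm{An}_C(X)}. \tag{3}$$

We use the following notions from (Sullivant et al. 2010).

- *Trek*: a trek from $X$ to $Y$ is a pair of directed paths with a common first node, its *top*. The *left* path ends in $X$ and the *right* path ends in $Y$.

- *t-separation*: a pair $(C,C')$ t-separates $X$ from $Y$ if every such trek meets $C$ on its left path or $C'$ on its right path. Equivalently, $\mathrm{An}_C(X)\cap\mathrm{An}_{C'}(Y)=\emptyset$. The sets $X,Y,C,C'$ may overlap.

For an integer $B\ge1$, define

$$T_B=\max_{u,v}\ \min_{(C,C')}\ B^{|C|+|C'|}\,s(C)\,s(C'),\qquad T=T_1.$$

The maximum is over nodes with non-nested families, and the minimum is over pairs that t-separate $fa(u)$ from $fa(v)$. Clearly $T_B\le B^{2n}T$. If all nodes have $d$ states, then $T=d^\tau$ and $T_B=(Bd)^\tau$, for an integer $\tau$ depending only on $G$.

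These numbers require $O(n^2)$ maximum flow computations. Following (Sullivant et al. 2010), form the *doubled graph*, with two copies $a^-,a^+$ of each node, an arc $a^-\to a^+$, and arcs $c^-\to a^-$ and $a^+\to c^+$ for each arc $a\to c$ of $G$. Its paths from $X^-$ to $Y^+$ are the treks, so its node cuts are the t-separators. It suffices to give both copies of $a$ the capacity $\ln(Bd_a)$.

Finally, we need universal hashing (Carter-Wegman 1979). For any set with at most $M$ elements, and any $L$, there is a family of at most $4M^2$ maps from that set to $\{1,\dots,L\}$ with the following property: a random member gives any two distinct elements the same value with probability at most $1/L$. We fix one such family for each domain and range that we use.

## 3 REDUCING A NETWORK TO SMALL TABLES

Fix a node $v$. Let $F=fa(v)$, and let $A$ consist of $v$ and its predecessors. In this Section we work in the subgraph induced by $A$, and $f$ denotes a value of $x_F$.

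Our test will need the conditional expectation of a statistic given $x_F$. This depends on the unknown tables $Q_a$, which may be far too large to estimate. We shall show that it can always be approximated by a function with a short description.

Call $a\in A$ *inner* if $fa(a)\subseteq F$, and *outer* otherwise. The node $v$ is inner. Nodes outside $F$ are outer, and so are their children. If $u$ is outer, then $fa(u)$ and $F$ are non-nested, because $v\notin fa(u)$. The inner tables cancel when we condition on $x_F$, so only the outer ones have to be reduced.

We do this by sending random labels backwards through the dag and letting the labels select the noises. Fix $Q\in\mathcal M(G)$, equations (2) for it, and an integer $B\ge n$. Put $L_a=Bd_a$ for each outer node, and $L_0=B$ for an extra index $0$ that is not a node. Choose independently:

- for each outer node $a$, a list $\Xi_a(1),\dots,\Xi_a(L_a)$ of independent copies of $\xi_a$;

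- for each $a\in A\setminus F$, a universal hash function $H_a$ with values in $\{1,\dots,L_a\}$ and with the arguments shown in step (b) below.

Denote all these choices by $\omega$. For fixed $\omega$, the *reduced network* generates a case as follows.

(a) Draw independent uniform labels $y_a\in\{1,\dots,L_a\}$ for $a=0$ and for the outer nodes $a\in F$. These labels are the *seeds*.

(b) Visit the nodes $a\in A\setminus F$ in reverse order, and set $y_a=H_a\big(y_0,(y_c)_{c\text{ a child of }a}\big)$.

(c) Use $\xi_a=\Xi_a(y_a)$ at outer nodes and fresh noises at inner nodes, and compute $x_A$ from eq. (2).

Let $\nu$ be the resulting distribution, which depends on $\omega$. We write $\nu[\phi]$ and $Q[\phi]$ for expectations of a function $\phi$.

The first proposition says that the reduced network uses few rows of each outer table.

**Proposition 1** *For an outer node $u$, let $R_u$ be the set of pairs $(y_u,x_{fa(u)})$ that occur with positive probability given $\omega$. Then $|R_u|\le BT_B$.*

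**Proof:** Let $(C,C')$ t-separate $fa(u)$ from $F$, with $B^{|C|+|C'|}s(C)s(C')\le T_B$. As $A$ contains its ancestors, we may take $C,C'\subseteq A$. Record the following values:

- $y_0$;
- $y_a$ for outer $a\in C'$, and $x_a$ for inner $a\in C'$;
- $x_a$ for $a\in C\setminus\{u\}$, and $y_u$ if $u\in C$.

There are at most $BT_B$ records. We show that the record determines $(y_u,x_{fa(u)})$.

First, it determines the label of every outer node $a\notin\mathrm{An}_{C'}(F)$. If $a\in C'$, the label is recorded. Otherwise $a\notin F$, and all children of $a$ are outer and lie outside $\mathrm{An}_{C'}(F)$. The claim then follows from step (b), by induction in reverse order.

Now let $V=\mathrm{An}_C(fa(u))$, which is disjoint from $\mathrm{An}_{C'}(F)$. The record determines the noise of every outer node of $V$. An inner node of $V$ lies in $F$ but not in $\mathrm{An}_{C'}(F)$, so it lies in $C'$ and its state is recorded. The parents of nodes of $V$ lie in $V\cup C$. By forward induction, the record therefore determines the state of every node of $V\cup C$ that precedes $u$, and these nodes include $pa(u)$. It also determines $y_u$, since $u\in V\cup C$. Hence it determines $x_u$. □

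To compare $\nu$ with $Q$, we must bound how much a set of noises can reveal about $x_F$ across a cut. Sums with $Q(f)$ in the denominator run over the values with $Q(f)>0$.

**Proposition 2** *Let $J,Z\subseteq A$ satisfy $J\cap\mathrm{An}_Z(F)=\emptyset$. Then, in the original network,*

$$\sum_f \frac{E\big[Q(f|\xi_J)^2\big]}{Q(f)}\le s(Z).$$

**Proof:** Let $\eta$ denote the noises outside $J$, and put $p(f|\eta)=\Pr(x_F=f|\eta)$. By (3), for each $\eta$ at most $s(Z)$ values $f$ have $p(f|\eta)>0$. Since $\eta$ is independent of $\xi_J$, the Cauchy-Schwarz inequality gives, with $0/0=0$,

$$Q(f|\xi_J)^2=\big(E_\eta \mathbf 1\{x_F=f\}\big)^2\le E_\eta[p(f|\eta)]\;E_\eta\!\left[\frac{\mathbf 1\{x_F=f\}}{p(f|\eta)}\right].$$

The first factor is $Q(f)$. The average of the second over $\xi_J$ is $\Pr_\eta(p(f|\eta)>0)$. Summing over $f$ gives the result. □

The next proposition shows that the labels, despite the restriction in Proposition 1, carry enough randomness to reproduce everything that is seen from $F$. We write $\mathbf 1_f$ for the indicator of $x_F=f$. Approximating an output by a random list of inputs is the idea of channel resolvability (Han-Verdú 1993), and following collisions to a cut is familiar from random network coding (Ahlswede et al. 2000). Here the code runs against the arcs, which lets one construction serve all the outer nodes at once.

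**Proposition 3** *For every function $\phi$ of $x_A$ with $|\phi|\le1$,*

$$E_\omega\sum_f\big|\nu[\phi\mathbf 1_f]-Q[\phi\mathbf 1_f]\big|\le\sqrt{2n/B}.$$

**Proof:** The lists are independent of the labels, so $E_\omega\nu=Q$. In particular, values with $Q(f)=0$ contribute nothing.

Generate two cases independently with the same $\omega$, and call their labels $y$ and $y'$. Let $J$ be the set of outer nodes with $y_a=y'_a$. Condition on the hash functions and on both sets of seeds. The two cases then share the noises in $J$, and all their other noises are independent. Hence

$$E_\omega\big(\nu[\phi\mathbf 1_f]^2\big)=E_J\,E_{\xi_J}\big(Q[\phi\mathbf 1_f\,|\,\xi_J]^2\big). \tag{4}$$

Let $Z$ consist of the indices of the seeds that agree (possibly including $0$), together with the nodes $a\in J\setminus F$ at which $H_a$ received two different arguments. Revealing first the seeds, and then the hash functions in reverse order, shows that for every set $S$ of indices

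$$\Pr(Z=S)\le\Pr(Z\supseteq S)\le\prod_{a\in S}1/L_a .$$

If $a\in J\setminus Z$, then $a\notin F$ and $H_a$ received the same argument twice. So $0\in Z$, and every child of $a$ lies in $J$. This has two consequences.

- If $Z=\emptyset$, then $J=\emptyset$. This event contributes at most $Q[\phi\mathbf 1_f]^2$ to eq. (4).

- Every directed path from $J$ to $F$ meets $Z$. Thus Proposition 2 applies to $J$ and $Z\setminus\{0\}$.

We have $|Q[\phi\mathbf 1_f|\xi_J]|\le Q(f|\xi_J)$, and there are at most $n$ indices, since $v$ is inner. Therefore

$$\sum_f\frac{\mathrm{Var}_\omega\,\nu[\phi\mathbf 1_f]}{Q(f)}\le\sum_{S\ne\emptyset}\frac{s(S\setminus\{0\})}{\prod_{a\in S}L_a}=\sum_{S\neq\emptyset}B^{-|S|}\le(1+1/B)^n-1\le\frac{2n}B .$$

The Cauchy-Schwarz inequality and $\sum_fQ(f)=1$ complete the proof. □

Propositions 1 and 3 together give the short description that we wanted.

**Theorem 1** *Let $B\ge n$ be an integer, and let $\psi$ be a function of $x_A$ with $|\psi|\le1$. There is a set $\mathcal G$ of functions of $x_F$, with values in $[-1,1]$ and*

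$$\ln|\mathcal G|\le 8n^2B\,T_B\ln(BD),$$

*such that for every $Q\in\mathcal M(G)$ some $g\in\mathcal G$ satisfies*

$$Q\big[\,|g-Q[\psi|x_F]|\,\big]\le\sqrt{8n/B}.$$

**Proof:** A *description* consists of a hash function $H_a$ for each $a\in A\setminus F$, and a set $R_u$ of at most $BT_B$ pairs $(y_u,x_{fa(u)})$ for each outer node $u$. Given a description, generate labels by steps (a) and (b), and define

$$\rho(x_A)=\Pr_y\big((y_u,x_{fa(u)})\in R_u\text{ for all outer }u\big),$$

$$g(f)=\frac{\sum_{x_A:\,x_F=f}\rho(x_A)\psi(x_A)}{\sum_{x_A:\,x_F=f}\rho(x_A)},$$

with $0/0=0$. Let $\mathcal G$ be the set of these functions. It does not depend on $Q$.

Put $M=(BD)^{n+1}$. Each hash function has at most $M$ arguments, so there are at most $4M^2\le M^4$ choices for it. Each $R_u$ is drawn from at most $M$ pairs, so there are at most $(M+1)^{BT_B}\le M^{2BT_B}$ choices for it. Thus $\ln|\mathcal G|\le n(4+2BT_B)\ln M$, which implies the stated bound.

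Now fix $Q$, and let $g^*=Q[\psi|x_F]$. By Proposition 1, each $\omega$ supplies a description, and hence a function $g\in\mathcal G$. Let $\pi(x_F)$ be the product of the inner tables of $Q$. Given the seeds, the reduced network gives $x_A$ the probability

$$\pi(x_F)\,\mathbf 1\{x_u=h_u(x_{pa(u)},\Xi_u(y_u))\text{ for all outer }u\}.$$

When $\pi(x_F)>0$, these equations hold exactly when every pair $(y_u,x_{fa(u)})$ belongs to $R_u$. Hence $\nu(x_A)=\pi(x_F)\rho(x_A)$, and so $\nu(f)g(f)=\nu[\psi\mathbf 1_f]$ for all $f$. Since $|g|\le1$,

$$Q(f)\,|g(f)-g^*(f)|\le|Q(f)-\nu(f)|+\big|\nu[\psi\mathbf 1_f]-Q[\psi\mathbf 1_f]\big| .$$

Sum over $f$ and apply Proposition 3 with $\phi=1$ and with $\phi=\psi$. This gives $E_\omega Q[|g-g^*|]\le\sqrt{8n/B}$, so some $\omega$ has the required property. □

To see the reduction at work, take the dag $G_k$ with $v=c_k$ last in the order. The table of another sink $c_i$ has $d^{k-1}$ rows. In the reduced network, all roots outside $F$ are functions of $y_0$. The parents of $c_i$ are therefore determined by $y_0$ and the state of $r_{ik}$, and at most $Bd$ rows are ever used.

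## 4 THE TEST

We first treat one alternative, and then a class of alternatives.

### 4.1 THE TEST FOR A GIVEN ALTERNATIVE

We choose a statistic $\psi$ which shows that, under $P$, some node depends on its predecessors beyond its parents. If the dag were correct, a function of that node's family would account for the mean of $\psi$. By Theorem 1, only a small set of such explanations has to be ruled out. Comparing a statistic with its value after resampling one variable is the idea of the conditional randomization test (Candès et al. 2018). That test needs the true conditional distribution in order to be valid, whereas ours does not.

**Theorem 2** *Let $B=\lceil128n^3/\varepsilon^2\rceil$. Then*

$$m(G,\varepsilon)\le B^3\,T_B\ln(BD).$$

**Proof:** Let $P$ be $\varepsilon$-far, and put $\gamma=\varepsilon/n$. Let $P_a(x_a|x_{pa(a)})$ be the conditional tables of $P$, with undefined rows chosen arbitrarily.

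*The statistic.* Number the nodes in order, and consider the distributions

$$P(x_1,\dots,x_i)\prod_{a>i}P_a(x_a|x_{pa(a)}),\qquad i=0,\dots,n.$$

The first belongs to $\mathcal M(G)$ and the last is $P$, so two consecutive ones are at distance at least $\gamma$. Thus there is a node $v$, with $A$ and $F$ as in Section 3, such that $P(x_A)$ and $P(x_{A\setminus\{v\}})P_v(x_v|x_{pa(v)})$ are at distance at least $\gamma$.

Let $\Gamma$ be the operator that averages a function of $x_A$ over $x_v$, using the table $P_v$. There is an event $E$ for which $\psi=\mathbf 1_E-\Gamma\mathbf 1_E$ satisfies

$$P[\psi]\ge\gamma,\qquad\Gamma\psi=0,\qquad|\psi|\le1 .$$

Take $\mathcal G$ from Theorem 1, and put $\theta_g=\psi-g+\Gamma g$ for $g\in\mathcal G$. The test rejects if the sample mean of *every* $\theta_g$ exceeds $3\gamma/4$.

Since $|\theta_g|\le3$, Hoeffding's inequality shows that a given sample mean deviates by $\gamma/4$ or more in a given direction with probability at most $\exp(-m\gamma^2/288)$. For

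$$m=\lceil288\gamma^{-2}\ln(3|\mathcal G|)\rceil,$$

this probability is at most $1/(3|\mathcal G|)$.

*Power.* Each $g$ is a function of $x_F$, so $P[g]=P[\Gamma g]$. Hence $P[\theta_g]\ge\gamma$ for all $g$. By the union bound, the test rejects with probability at least $2/3$.

*Validity.* Let $Q\in\mathcal M(G)$. Obtain $Q'$ and $\bar Q$ from $Q$ by replacing the table of $v$ with $P_v$ and with $(Q_v+P_v)/2$, respectively. Both belong to $\mathcal M(G)$, and $\bar Q=(Q+Q')/2$ on $A$. The function

$$g^*(x_F)=\sum_{x_{A\setminus F}}Q(x_{A\setminus F}|x_{pa(v)})\,\psi(x_A)$$

is the conditional expectation of $\psi$ given $x_F$ under all three distributions. In particular,

$$Q[g^*]=Q[\psi],\qquad Q'[g^*]=Q'[\psi]=Q[\Gamma\psi]=0.$$

Apply Theorem 1 to $\bar Q$. It gives $g\in\mathcal G$ with $\bar Q[|g-g^*|]\le\sqrt{8n/B}\le\gamma/4$. Since $Q[\Gamma g]=Q'[g]$,

$$Q[\theta_g]=Q[g^*-g]+Q'[g-g^*]\le2\bar Q[|g-g^*|]\le\gamma/2 .$$

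Rejection requires the sample mean of this $\theta_g$ to exceed $3\gamma/4$, which has probability at most $1/3$.

Finally, the bound on $|\mathcal G|$ gives $m\le2592\,n^4\varepsilon^{-2}BT_B\ln(BD)\le B^3T_B\ln(BD)$. □

### 4.2 HANDLING MANY ALTERNATIVES

The alternative need not be known exactly. Let $P^1,\dots,P^N$ be $\varepsilon$-far, and suppose we know only that $P$ is within distance $\gamma/48$ of one of them. Run their $N$ tests on the same cases, and reject if any of them does.

Under a member of $\mathcal M(G)$, the probability of rejection is at most $N\exp(-m\gamma^2/288)$. Under $P$, every statistic $\theta_g$ of the nearby alternative has mean at least $7\gamma/8$. The probability of not rejecting is therefore at most $|\mathcal G|\exp(-m\gamma^2/1152)$. Since $4\cdot2592<128^2$, a single valid test with

$$B^3T_B\ln(BD)+288(n/\varepsilon)^2\ln N$$

cases serves the whole class. The cost of not knowing the alternative is thus additive, and logarithmic in the number of candidates.

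## 5 THE LOWER BOUND

Suppose that two nodes can both compute the same random key from their families. They can then look it up in a common random table. Until a key repeats in the database, the entry they find is indistinguishable from a hidden common cause. For a single conditional independence, this is the obstruction found in (Shah-Peters 2020, Kim et al. 2022), with the conditioning variable as the key. In a general dag the key has to be delivered through the network.

### 5.1 A HARD ALTERNATIVE FOR EVERY DAG

A node may lie on the left path of one trek and on the right path of another, so copying bits along treks is not enough. The next proposition resolves this conflict. Its proof is the two-receiver case of the multicast construction in (Jaggi et al. 2005).

**Proposition 4** *Give each node $a$ a number $b_a\ge0$ of bits. Suppose that every pair $(C,C')$ t-separating $X$ from $Y$ has $\sum_{a\in C}b_a+\sum_{a\in C'}b_a\ge k$, where $k\ge0$ is an integer. Then each node can compute its bits from fresh noise and the bits of its parents in such a way that a uniform key $e\in\{0,1\}^k$ is a function of the bits of $X$, and also a function of the bits of $Y$.*

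**Proof:** Apply the integral max-flow min-cut theorem to the doubled graph. We obtain $k$ treks such that each node $a$ lies on at most $b_a$ left paths and at most $b_a$ right paths.

At each node, first give every trek whose top is there a bit of its own, for use by both its paths. Assign distinct remaining bits to the other left paths through the node. Do the same, separately, for the other right paths. Each bit now lies on at most one left path and at most one right path. Unused bits are set to zero.

The top bit of trek $i$ is a fresh fair bit $e_i$. We define the remaining bits in the order of the nodes, as linear forms in $e$ modulo 2. Let $\lambda_i$ and $\mu_i$ be the most recently defined forms on the left and right paths of trek $i$. Initially $\lambda_i=\mu_i=e_i$. We maintain the property that $(\lambda_i)$ and $(\mu_i)$ are both bases.

A bit lying on only one path copies its predecessor. Consider a bit lying on left path $i$ and right path $j$. For a linear form, let $\alpha$ be its coefficient of $\lambda_i$ in the left basis, and $\beta$ its coefficient of $\mu_j$ in the right basis. Any form with $\alpha=\beta=1$ preserves both bases. If $\beta(\lambda_i)=1$, use $\lambda_i$. Otherwise, if $\alpha(\mu_j)=1$, use $\mu_j$. In the remaining case use $\lambda_i+\mu_j$.

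Each choice uses only bits of parents. At the end, $X$ holds one basis and $Y$ holds the other. □

Let $T_*$ be the value of $T$ after each $d_a$ is rounded down to a power of two. Then $T_*\ge T/4^n$, and $T_*=T$ if no rounding is needed.

**Theorem 3** *For every dag that is not complete, $m(G,\varepsilon)\ge\sqrt{T_*}/10$.*

**Proof:** Take $u,v$ attaining $T_*$, with $u$ before $v$. If $u\notin pa(v)$, let $w=u$. Otherwise choose $w\in pa(u)\setminus pa(v)$, which exists because the families are non-nested. In both cases $w$ precedes $v$ and is not a parent of $v$.

Use $\lfloor\log_2d_a\rfloor$ bits at each node. At each of $u,v,w$, reserve one bit as a *flag*, written $z_u,z_v,z_w$. This lowers the number of bits in any t-separator by at most six. Applying Proposition 4 to the other bits, we obtain a uniform key $e\in\{0,1\}^k$ with $2^k\ge T_*/64$. Each of $u$ and $v$ can compute $e$ from its parents and its own noise.

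For a function $\sigma:\{0,1\}^k\to\{0,1\}$, define $Q_\sigma\in\mathcal M(G)$ by setting the flags as follows, with addition modulo 2.

- If $w=u$, put $z_u=\sigma(e)$ and $z_v=\sigma(e)$.

- If $w\ne u$, let $z_w$ be a fresh fair bit, and put $z_u=z_w+\sigma(e)$ and $z_v=z_u+\sigma(e)$.

Define $P$ by the same formulas, with both occurrences of $\sigma(e)$ replaced by one independent fair bit. Under $P$ we have $z_v=z_w$, and $z_w$ is a fair bit independent of $x_{pa(v)}$.

We check that $P$ is $1/4$-far. Give unused states the flag $0$. Let $Q\in\mathcal M(G)$ be at distance $\delta$ from $P$, and let $q(z|x_{pa(v)})$ be the probability of $z_v=z$ according to its table $Q_v$. Under $Q$, the node $v$ is independent of $w$ given its parents. Hence

$$1-\delta\le Q(z_v=z_w)=Q[q(z_w|x_{pa(v)})]\le P[q(z_w|x_{pa(v)})]+\delta=\tfrac12+\delta, \tag{5}$$

and so $\delta\ge1/4$.

Now choose $\sigma$ uniformly and draw $m$ cases from $Q_\sigma$. Given distinct keys, the values $\sigma(e)$ are independent fair bits, exactly as under $P$. This mixture is therefore within distance $m^2/2^{k+1}$ of the law of $m$ cases from $P$. A valid test rejects the mixture with probability at most $1/3$. If it rejects under $P$ with probability at least $2/3$, then $m^2/2^{k+1}\ge1/3$. Hence $m^2\ge T_*/96$. □

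Theorems 2 and 3 prove (1), as well as the bounds for binary networks stated in the introduction.

### 5.2 BOTH EXPONENTS OCCUR

Consider $a\leftarrow r\to c$, where $a$ and $c$ are binary and $r$ has $d$ states. Here $T=d$. On a domain of size $N$, a known distribution can be distinguished from all those at distance at least $\varepsilon$ with $O(\sqrt N/\varepsilon^2)$ cases (Valiant-Valiant 2017). Rejecting the dag when this test accepts $P$ shows that $m(G,\varepsilon)=O(\sqrt T/\varepsilon^2)$.

At the other end, three nodes can combine several short keys to imitate a hidden cause for much longer.

**Proposition 5** *The dag $G_3$, with $d$ states per node, has $T=d$ and $m(G_3,\varepsilon)>d/9$.*

**Proof:** In any $G_k$, the only trek between $fa(c_i)$ and $fa(c_j)$, up to extension to the sinks, has top $r_{ij}$. This node lies in both families, and $(\{r_{ij}\},\emptyset)$ t-separates them. No other non-nested pair is joined by a trek. So $T=d$.

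For $k=3$, make the roots independent and uniform, and use only the states $0$ and $1$ at the sinks. Under $P$, let the sinks be uniform on the triples of even parity, independently of the roots. The argument in (5), applied to $x_{c_3}$ and $x_{c_1}+x_{c_2}$, shows that $P$ is $1/4$-far.

Choose independent uniform Boolean functions $\sigma_{ij}$ on the states of the three roots, and put

$$x_{c_i}=\sum_{j\ne i}\sigma_{ij}(x_{r_{ij}})\pmod 2.$$

Each choice gives a member of $\mathcal M(G_3)$. Given $m$ cases, form the bipartite graph joining each case to its three pairs (root, state).

A cycle through $\ell\ge2$ cases is specified by those cases and the roots on which consecutive ones agree. Consecutive roots are different, so the $\ell$ agreements are independent. For $m\le d/9$, the probability of a cycle is thus at most

$$\sum_{\ell\ge2}(3m/d)^\ell\le1/6.$$

If there is no cycle, the cases can be ordered so that each shares at most one pair (root, state) with earlier cases. Each case then uses at least two new values of the functions $\sigma_{ij}$. These make its sinks uniform on the even triples, given all the roots and the earlier cases. The mixture is therefore within distance $1/6$ of the law of $m$ cases from $P$, and no valid test has power $2/3$. □

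## 6 COMPARISON WITH MINIMUM d-SEPARATING SETS

We now return to the proposal in (Acid-Campos 1996). Define

$$\Delta_B=\max_{w,v}\ \min_Z\ B^{|Z|}s(Z),\qquad\Delta=\Delta_1,$$

where the maximum is over non-adjacent nodes and the minimum is over their d-separating sets.

We use Proposition 2 of that paper, together with the criterion of (Lauritzen et al. 1990). They say that an inclusion-minimal set d-separating $w$ from $v$ lies in the smallest ancestral set containing $w$ and $v$, and separates them in the moral graph of that set. The next proof also uses the splitting of a d-separator into two sides from (Sullivant et al. 2010).

**Proposition 6** *For every $B\ge1$, $T_B\le\Delta_B$.*

**Proof:** Let $u,v$ have non-nested families, with $u$ before $v$, and choose $w\in fa(u)$ as in Theorem 3. Then $w$ and $v$ are non-adjacent, and the smallest ancestral set $S$ containing them also contains $fa(u)$. Let $Z$ d-separate them at minimum cost. It is inclusion-minimal, so it separates them in the moral graph of $S$.

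Remove $Z$ from that graph. Let $X$ be the component of $w$, and let $Y=S\setminus(X\cup Z)$. Families are complete in the moral graph, so no family of a node of $S$ meets both $X$ and $Y$. In particular, $fa(u)\subseteq X\cup Z$ and $fa(v)\subseteq Y\cup Z$.

Let $C'$ consist of the nodes of $Z$ whose families meet $X$, and let $C=Z\setminus C'$. Nodes of $X\cup C'$ have their parents in $X\cup Z$, and nodes of $Y\cup C$ have their parents in $Y\cup Z$. Following paths backwards gives

$$\mathrm{An}_C(fa(u))\subseteq X\cup C',\qquad \mathrm{An}_{C'}(fa(v))\subseteq Y\cup C .$$

These sets are disjoint. Thus $(C,C')$ t-separates the two families at cost $B^{|Z|}s(Z)$. □

Combining this with Theorem 2, we obtain a guarantee in terms of d-separation alone.

**Theorem 4** *For fixed $n$ and $\varepsilon$, $m(G,\varepsilon)=O(\Delta\ln D)$. If every non-adjacent pair has a d-separating set with at most $\kappa$ nodes, then, with $B$ as in Theorem 2,*

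$$m(G,\varepsilon)\le B^3(BD)^\kappa\ln(BD).$$

This does not follow from testing statements with small conditioning sets, even if they may relate arbitrary sets of nodes. The dag $G_k$ has $\kappa=1$. Let its roots be independent and uniform, and let its sinks be uniform on the binary vectors of even parity, independently of the roots. By the argument in (5), this distribution is $1/4$-far.

An independence statement that fails in this distribution must involve every sink, with some $c_i$ and $c_j$ on opposite sides. If the statement is a d-separation, its conditioning set must therefore separate $c_i$ from $c_j$ in the whole moral graph. That graph has $k-1$ internally disjoint paths between them: one through $r_{ij}$, and one through $r_{i\ell}$ and $r_{\ell j}$ for each other $\ell$. So the distribution satisfies every d-separation statement with fewer than $k-1$ conditioning variables.

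Minimum d-separating sets can also overstate the cost. Take the dag with arcs $a\to z_i\to c$, for $i=1,\dots,k$, and $d$ states per node. Then $\Delta=d^k$. Every non-nested pair includes a family with at most two nodes, and that family can itself serve as the separator. Hence $T\le d^2$, and for each fixed $k$ and $\varepsilon$ the dag can be refuted with $O(d^2\ln d)$ cases.

## 7 CONCLUDING REMARKS

For a fixed number of nodes and a fixed accuracy, we have determined the amount of data needed to refute any belief network, up to a square and a logarithmic factor. The controlling quantity is a minimum cut between two families. It follows that the state space of minimum d-separating sets does bound the cost of checking a dag, as Acid and de Campos anticipated, with no assumption on the distribution.

Three questions remain open. First, our test searches the whole set $\mathcal G$, so it saves cases but is not computationally efficient. We do not know when an efficient test can achieve the same sample size. Second, Section 5.2 shows that $T$ alone cannot determine the exact exponent, and a finer graphical quantity would be needed. Third, for large networks with few states, Theorem 2 pays a factor polynomial in $n/\varepsilon$ for each node of the separator. Replacing this factor by a constant would show that a class of binary networks can be refuted with polynomially many cases exactly when $\tau=O(\log n)$.
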